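# Sampling of Nonperiodic Curves: Nyquist Density Theorems for Stationary Band-Limited Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how densely a curve must be sampled when it is the zero level set of a nonperiodic band-limited function. For a general irreducible function, we show that no density suffices. We then consider stationary ergodic fields that satisfy mild moment conditions and have irreducible curves. Let $\Lambda$ be the convex hull of the spectrum and $|\Lambda|$ its area. Noiseless Poisson samples of density above $|\Lambda|$ almost surely determine the curve. They also determine the field up to a scalar, among functions of finite power in the same band. No stationary ergodic sampling scheme succeeds below this density. These results also hold for hypersurfaces in higher dimensions. In the plane, almost surely, every sampling pattern succeeds whose density exceeds $2|\Lambda|$ in a uniform sense of Beurling type. The factor two cannot be lowered over this class of fields. We prove that irreducibility is automatic for Gaussian fields whose spectral density is positive on $\Lambda$, and for fields in the same band perturbed by independent Gaussian noise of this kind. For a planar Gaussian field with flat spectrum on a disc of radius $W$, the critical mean spacing along the curve is the Nyquist interval $1/(2W)$.

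## I. Introduction

The zero level set of a band-limited function has a limited number of degrees of freedom per unit area, so one expects a discrete set of its points to determine it. Zou, Poddar and Jacob [1] made this precise for periodic functions. They showed that an irreducible curve with $k_1\times k_2$ Fourier coefficients is determined by any $(k_1+k_2)^2+1$ of its points. They also observed that about $k_1k_2$ random points are enough, which was later proved in [2]. Both proofs are finite counts. One uses Bézout's inequality, and the other lowers the dimension of a null space with each sample.

A function that is band-limited on the whole plane has infinitely many degrees of freedom, and its zero set is transcendental, so neither count applies. For samples of the amplitude, the passage from counts to densities is the theory of Shannon, Beurling and Landau [3]. We know of no counterpart for samples of a curve.

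This paper develops one. The direct analogue of the theorem in [1] is false: an irreducible band-limited curve can meet another band-limited curve in a separated set of arbitrarily high density without being contained in it (Proposition 4). We show that stationarity rules this out. For stationary ergodic fields with irreducible curves and mild moment conditions, we find two critical densities.

- **Random samples.** Poisson samples determine the curve above the Nyquist density, and no stationary ergodic scheme does so below it (Theorem 10). This holds in every dimension $d\ge2$.
- **Arbitrary samples.** In the plane, all patterns that uniformly exceed twice the Nyquist density determine the curve (Theorem 8). The pattern may be chosen with full knowledge of the field. The constant is sharp over this class of fields (Proposition 9).

Both theorems allow the band to be overestimated. Their irreducibility hypothesis holds for Gaussian fields whose spectral density is positive on the band. It also holds for any stationary ergodic field of finite variance in that band, once an arbitrarily small amount of such noise is added (Theorem 7).

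The problem is closely related to recovery from zero crossings, studied by Logan [5] in one dimension and by Zakhor and Oppenheim [7] for periodic images. The closest nonperiodic result is that of Curtis, Shitz and Oppenheim [6], who assume irreducibility and use a continuum of crossings. Cornalba and Shiffman [4] showed that Bézout's inequality fails for entire functions, and our counterexample is in the spirit of theirs. Mixed volumes are known to count common zeros when all the functions are polynomials [8] or finite exponential sums [9]. For general entire functions, [10] bounds a coarse count that ignores small oscillations. Theorem 8 instead concerns exact zeros, and the competing function is an arbitrary band-limited one.

The proofs adapt several earlier ideas. The theorem on arbitrary samples uses the entropy method for stationary diffusions [14], [15], applied on the complexified curve. The theorem on random samples combines trace arguments of Landau type [3], [11] with mass transport [13]; see [12] for random amplitude samples on the line. The irreducibility theorem is an infinite-dimensional form of the parameter count for reducible polynomials [16].

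## II. Band-Limited Curves on the Whole Space

### A. Level set representation

We work in $\mathbb R^d$ with $d\ge2$, and use the word *curve* in every dimension. For a compact set $E$, let $\mathcal B_E$ be the space of functions of at most polynomial growth whose Fourier transform is supported in $E$. The frequency $\xi$ corresponds to $e^{2\pi i\xi\cdot x}$. We write $PW_E=\mathcal B_E\cap L^2$. The volume of $E$ is $|E|$, and its closed $\varepsilon$-neighborhood is $E_\varepsilon$.

A *band* is a compact convex set with nonempty interior that is symmetric about the origin. For symmetric $E$, put
$$H_E(y)=2\pi\max_{\xi\in E}\xi\cdot y .$$
By the Paley–Wiener–Schwartz theorem, a function in $\mathcal B_E$ extends to an entire function of $z=x+iy$ bounded by $C(1+|z|)^Ce^{H_E(y)}$. A real $\psi\in\mathcal B_\Lambda$ defines the curve
$$\mathcal C[\psi]=\{x\in\mathbb R^d:\psi(x)=0\}.$$

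Throughout, $\Lambda$ is the true band and $\Gamma\supseteq\Lambda$ is the band assumed in the recovery. Following [1], we write
$$\Gamma:\Lambda=\{\xi:\xi+\Lambda\subseteq\Gamma\}.$$

### B. Irreducible curves

**Definition 1.** The curve $\mathcal C[\psi]$ is *irreducible* if $\psi$ takes both signs on $\mathbb R^d$ and is not a product of two entire functions that both have zeros.

The second condition says that the complex zero set of $\psi$ is one irreducible hypersurface, of multiplicity one.

**Lemma 2.** *Let $\mathcal C[\psi]$ be irreducible. If an entire function $g$ vanishes on a subset of $\mathcal C[\psi]$ of positive surface measure, then $g/\psi$ is entire.*

**Definition 3.** A set $S\subseteq\mathcal C[\psi]$ *determines the curve in the band $\Gamma$* if every $g\in\mathcal B_\Gamma$ that vanishes on $S$ vanishes on $\mathcal C[\psi]$.

In that case $\mathcal C[\psi]$ is the smallest curve of band $\Gamma$ through $S$. The lower Beurling density of $S$ is
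$$\liminf_{r\to\infty}\ \inf_x\ r^{-d}\,\#\big(S\cap(x+(0,r)^d)\big).$$
Without further assumptions, no value of this density is sufficient.

**Proposition 4.** *Let $\Lambda\subset\mathbb R^2$ be a band and let $\lambda>0$. There are $\psi\in PW_\Lambda$ with an irreducible curve, and a uniformly separated set $S\subset\mathcal C[\psi]$ of lower Beurling density greater than $\lambda$, such that $S$ does not determine the curve in $\Lambda$.*

Lemma 2 and Proposition 4 are proved in Appendices B and C.

### C. Stationary curves

**Definition 5.** A *stationary field with band $\Lambda$* is a real, stationary, ergodic random field $\psi$ such that:

1. $\mathbb E\,\psi(0)^2<\infty$, and the convex hull of the support of its spectral measure is the band $\Lambda$;
2. $\mathbb E|\psi(0)|^{-\alpha}<\infty$ for some $\alpha>0$.

The second condition holds, for example, if $\psi(0)$ has a bounded density. A uniformly random translate of a periodic trigonometric polynomial whose frequencies span $\mathbb R^d$ is also such a field.

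The next lemma describes the band-limited functions that vanish on the whole curve.

**Lemma 6.** *Let $\psi$ be a stationary field with band $\Lambda$ whose curve is almost surely irreducible. Almost surely, every $g\in\mathcal B_\Gamma$ that vanishes on $\mathcal C[\psi]$ has the form $g=\psi h$ with $h\in\mathcal B_{\Gamma:\Lambda}$. If $\Gamma=\Lambda$, then $h$ is a polynomial.*

Our first main result shows that irreducibility is the typical case.

**Theorem 7.** *Let $d\ge2$. Let $\psi_1$ be a centered stationary Gaussian field whose spectral density is positive almost everywhere on a band $\Lambda$ and zero outside it. Let $\psi_0$ be an independent real stationary ergodic field with finite second moment and spectrum in $\Lambda$. Then $\psi=\psi_0+\psi_1$ is a stationary field with band $\Lambda$, and $\mathcal C[\psi]$ is almost surely irreducible.*

Taking $\psi_0$ constant covers each level set of the Gaussian field. The proofs are in Appendices D and E.

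## III. Sampling of Band-Limited Curves

### A. Annihilation relations and curve recovery

The space $PW_\Gamma$ has the reproducing kernel $k(x-s)$, where $k(x)=\int_\Gamma e^{2\pi i\xi\cdot x}d\xi$. The function $k(\cdot-s)$ plays the role of the feature vector of $s$, and $g(s)=0$ says that $g$ annihilates it.

Let $S$ be locally finite. For the samples in the ball of radius $R$, form the Gram matrix $\mathbf K_R=[k(s-s')]$ and the vector $\mathbf k_R(x)=[k(x-s)]$. Then
$$\gamma_R(x)=|\Gamma|-\mathbf k_R(x)^T\mathbf K_R^{-1}\mathbf k_R(x)$$
is the squared distance from the feature vector of $x$ to the span of those of the samples. As $R\to\infty$, it decreases to
$$\gamma(x)=\sum_j|\mu_j(x)|^2,\tag{1}$$
where $\{\mu_j\}$ is an orthonormal basis of the functions in $PW_\Gamma$ that vanish on $S$. This is the nonperiodic version of the sum of squares function of [1].

Suppose that $S$ determines the curve in $\Gamma$ and that $\Lambda$ lies in the interior of $\Gamma$. Then the zero set of $\gamma$ is exactly $\mathcal C[\psi]$. Indeed, $\gamma$ vanishes on the curve by Definition 3. At any other point, the product of $\psi$ with a narrow-band Schwartz function gives a null function that does not vanish. The theorems below are therefore recovery guarantees for (1).

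### B. Arbitrary samples of an irreducible planar curve: sampling theorem

For planar bands, define the mixed area
$$\mathrm{MV}(\Gamma,\Lambda)=|\Gamma+\Lambda|-|\Gamma|-|\Lambda| .$$
In particular, $\mathrm{MV}(\Lambda,\Lambda)=2|\Lambda|$.

A random curve may avoid arbitrarily large squares, so we cannot always ask for a fixed number of samples in each square. We let the required number vary with the position, and impose a condition on its mean.

**Theorem 8.** *Let $d=2$, and let $\psi$ be a stationary field with band $\Lambda$ whose curve is almost surely irreducible. Fix $r>0$. Let $N(x)$ be a finite nonnegative random field, jointly stationary and ergodic with $\psi$, such that*
$$\mathbb E\,N(0)>\mathrm{MV}(\Gamma,\Lambda)\,r^2 .\tag{2}$$
*Then, almost surely, every set $S\subseteq\mathcal C[\psi]$ that satisfies*
$$\#\big(S\cap(x+(0,r)^2)\big)\ge N(x)\quad\text{for all }x\tag{3}$$
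*determines the curve in $\Gamma$.*

The proof is in Appendix F. The exceptional event does not depend on $S$, and $S$ need not be stationary. Three choices of $N$ are useful.

- A constant $N$ covers all sets of lower Beurling density greater than $\mathrm{MV}(\Gamma,\Lambda)$.
- The sample count of a jointly stationary ergodic scheme covers every such scheme of mean density greater than $\mathrm{MV}(\Gamma,\Lambda)$.
- A multiple of the arc length in the square gives a condition on the spacing of the samples, which we use in Section IV.

**Proposition 9.** *For every rectangular band $\Gamma=\Lambda$, Theorem 8 becomes false if equality is allowed in (2).*

The example is given in Appendix G.

### C. Random samples: sampling theorem

Let $\sigma$ be surface measure on $\mathcal C[\psi]$, and let $\ell=\mathbb E\,\sigma([0,1)^d)$. For an irreducible stationary curve we have $0<\ell<\infty$ (Appendix A). A *Poisson sample of density $\lambda$* is, given $\psi$, a Poisson process with intensity measure $(\lambda/\ell)\sigma$. It has on average $\lambda$ points per unit volume.

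**Theorem 10.** *Let $d\ge2$, and let $\psi$ be a stationary field with band $\Lambda$ whose curve is almost surely irreducible. Put*
$$\lambda_*=|\Gamma|-|\Gamma:\Lambda| .\tag{4}$$

*(a) A Poisson sample of density $\lambda>\lambda_*$ almost surely determines the curve in $\Gamma$.*

*(b) Let $S\subset\mathcal C[\psi]$ be any point process that is jointly stationary and ergodic with $\psi$ and has density $\lambda<\lambda_*$. Almost surely, some real $g\in PW_\Gamma$ vanishes on $S$ but not on the whole curve.*

The proof is in Appendix H. Formula (4) is the rank formula of [1], with cardinalities replaced by volumes. When the band is known, $\lambda_*=|\Lambda|$.

In the plane, take $\Gamma=t\Lambda$ with $t\ge1$. The thresholds of Theorems 10 and 8 are then $(2t-1)|\Lambda|$ and $2t|\Lambda|$. Both grow linearly in $t$, although the Nyquist density of $\Gamma$ grows quadratically.

### D. Union of irreducible curves

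Suppose that $\psi=\eta_1\cdots\eta_J$, where each $\eta_j$ is a stationary field with band $\Lambda_j$ and an irreducible curve. Let $\Gamma\supseteq\Lambda_1+\dots+\Lambda_J$. The union is determined when each $\mathcal C[\eta_j]$ is sampled as in Theorem 8 or Theorem 10(a). In the plane, the worst-case thresholds add up to
$$\sum_j\mathrm{MV}(\Gamma,\Lambda_j)=\mathrm{MV}(\Gamma,\Lambda_1+\dots+\Lambda_J).$$
Thus the total is the same as for one irreducible curve, provided that each factor receives its share.

## IV. Applications

### A. Recovery of a signal from zero crossings

A function $g$ has *finite power* if $\limsup_{R\to\infty}R^{-d}\int_{|x|<R}|g|^2<\infty$. Stationary fields have finite power almost surely.

**Corollary 11.** *In the setting of Theorem 8 or Theorem 10(a), take $\Gamma=\Lambda$. Almost surely, every function of finite power in $\mathcal B_\Lambda$ that vanishes on $S$ is a scalar multiple of $\psi$.*

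For the fields of Theorem 7, any rate above one random zero crossing per Nyquist cell therefore determines the signal up to scale. Below that rate, Theorem 10(b) gives a different signal $\psi+g$ with the same power that vanishes at all the samples.

The dimension matters. A Gaussian process on the line with flat spectrum has only $1/\sqrt3$ zero crossings per Nyquist interval. In the plane the crossings form a curve, which can be sampled at any rate.

### B. Spacing of samples along the curve

**Corollary 12.** *Let $\psi$ be a centered stationary Gaussian field on $\mathbb R^2$ with flat spectral density on the disc $\Lambda$ of radius $W$. For each fixed $\Delta>0$, the following hold almost surely.*

*(a) Poisson samples with mean spacing $\Delta$ along the curve determine it in $\Lambda$ if $\Delta<1/(2W)$, and fail to do so if $\Delta>1/(2W)$.*

*(b) If $\Delta<1/(4W)$, then every locally finite set that cuts the curve into open arcs of length at most $\Delta$ determines it in $\Lambda$.*

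Both corollaries are proved in Appendix I.

## V. Discussion and Conclusion

For irreducible stationary curves, the sampling theory of [1] and [2] extends beyond the periodic model. The critical density for Poisson samples is the Nyquist density. In the plane, doubling it protects against every pattern that satisfies (3). Proposition 4 shows that irreducibility alone is not enough.

The results concern exact samples, and we make no claim about stability under noise. We have not settled the critical case $\lambda=\lambda_*$. The factor two is sharp over stationary fields, but a smaller factor might suffice for Gaussian ones. We also do not know whether the uniform condition (3) can be replaced by an asymptotic density in large discs. Finally, Theorem 7 needs a spectrum that fills its convex hull, so it does not cover bandpass or monochromatic fields.

## VI. Appendix

### A. Preliminaries

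Let $\psi$ be a stationary field with band $\Lambda$. By Fubini's theorem, almost surely
$$\int\big(\psi^2+|\psi|^{-\alpha}\big)(1+|x|)^{-d-1}dx<\infty .\tag{5}$$
The realizations lie in $\mathcal B_\Lambda$. The event that a given filter annihilates $\psi$ is translation invariant. By ergodicity, the spectrum of a realization therefore has convex hull $\Lambda$ almost surely.

The function $z\mapsto\mathbb E\log|\psi(z)|$ is plurisubharmonic, finite at $0$, and independent of $x$. It is therefore a finite convex function $\varphi(y)$, the stationary analogue of the Ronkin function [17]. The spectral representation gives
$$\mathbb E|\psi(z)|^2\le Ce^{2H_\Lambda(y)},\qquad \varphi\le H_\Lambda+C.\tag{6}$$

For real $v\ne0$, let $\mathcal D_v=(v\cdot\nabla_x)^2+\partial_s^2$. The positive measure $\mathcal D_v\log|\psi(x+isv)|$ counts, up to a constant factor, the zeros on the lines $\zeta\mapsto x+\zeta v$. Its mean is $dx\otimes\partial_s^2\varphi(sv)$. Its mean total mass per unit volume in $x$ is thus at most $2H_\Lambda(v)$. Crofton's formula now gives $\ell<\infty$. If $\psi$ takes both signs, its zero set separates the space, so $\ell>0$.

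We use the *mass transport principle* in the following form. If $m(j,j')\ge0$ are random variables indexed by $\mathbb Z^d\times\mathbb Z^d$, and $\mathbb E\,m(j,j')$ depends only on $j-j'$, then
$$\mathbb E\sum_jm(0,j)=\mathbb E\sum_jm(j,0).\tag{7}$$

We normalize $dd^c$ so that $dd^c\log|f|$ is the current of integration over the zero divisor of $f$.

### B. Proof of Lemma 2

If $\psi$ does not divide $g$, their common complex zero set is a countable union of complex manifolds of dimension at most $d-2$. Each of these meets $\mathbb R^d$ in a set of real dimension at most $d-2$. The intersection therefore has surface measure zero. ∎

### C. Proof of Proposition 4

Let $\Lambda$ contain the disc of radius $b$. With $w^2=z_1^2+z_2^2$, put
$$F(z)=\prod_{j\ge0}\frac{\sin(\pi b2^{-j}w)}{\pi b2^{-j}w}=\prod_{k\ge1}\Big(1-\frac{b^2w^2}{k^2}\Big)^{m_k},\qquad m_k\ge1 .$$
Since $|\operatorname{Im}w|\le|y|$, this is a Schwartz function with spectrum in $\Lambda$. Let $F_n$ be the last product restricted to $k>n$. It has no zeros in $|z|\le n/b$, and $F_nP\in PW_\Lambda$ for every polynomial $P$.

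Place equally spaced points on each circle $|x|=k/b$, with spacings comparable to a small constant. This gives a uniformly separated set $S$ of lower Beurling density greater than $\lambda$. Let $S_n$ consist of the origin and the points on the first $n$ circles.

Say that an entire function $f$ has property $(\mathrm P_n)$ if all its zeros in $|z|\le n/b$ lie in one connected component of $\{f=0,\nabla f\ne0\}$. This property persists under small locally uniform perturbations. Indeed, these zeros lie in a connected, relatively compact open part of the component, and the implicit function theorem deforms that part into the perturbed zero set.

We construct $f_n=F_nP_n$, where $P_n$ is a real polynomial that vanishes on $S_n$, is irreducible over $\mathbb C$, and has nonzero gradient on its complex zero set. Such an $f_n$ has property $(\mathrm P_n)$, because removing the discrete set $\{F_n=0\}$ from $\{P_n=0\}$ leaves it connected.

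Start with $P_0=z_1$. The polynomial $P_nF_n/F_{n+1}$ vanishes on $S_{n+1}$. By Bertini's theorem, a generic polynomial of sufficiently high degree through this finite set is irreducible and nonsingular. We can therefore choose $P_{n+1}$ so that $f_{n+1}$ is arbitrarily close to $f_n$ in $PW_\Lambda$.

Convergence in $PW_\Lambda$ implies locally uniform convergence in $\mathbb C^2$. With sufficiently small steps, $f_n$ converges to a function $\psi$ that has every property $(\mathrm P_n)$ and vanishes on $S\cup\{0\}$. Its complex zero set is smooth and connected, and $\nabla\psi(0)\ne0$. Hence $\mathcal C[\psi]$ is irreducible. Finally, $F$ vanishes on $S$, whereas $F(0)=1$. ∎

### D. Proof of Lemma 6

By Lemma 2, $h=g/\psi$ is entire. We may assume that $g\not\equiv0$.

Fix a real $v\ne0$. For almost every $x$, the function $\zeta\mapsto\psi(x+\zeta v)$ has exponential type exactly $H_\Lambda(v)$. Otherwise its type would be at most some $t<H_\Lambda(v)$ on a set of lines of positive measure. Apply along $v$ any Schwartz filter supported at angular frequencies outside $[-t,t]$. The output would be an analytic function vanishing on those lines, hence everywhere. This contradicts the definition of $\Lambda$.

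An entire function of exponential type with polynomial growth on the real axis is of bounded type in the upper half-plane. Nevanlinna factorization [20], applied to the quotient $h$, gives for almost every $(x,v)$
$$\log|h(x+iv)|\le H_\Gamma(v)-H_\Lambda(v)+\frac1\pi\int\frac{(\log^+|g|+\log^-|\psi|)(x+sv)}{1+s^2}\,ds .\tag{8}$$

By (5) and Jensen's inequality, the integral of $\log^-|\psi|$ over the unit ball about $x$ is at most $C\log(2+|x|)$. The same holds for $\log^+|g|$. Average (8) over a unit ball of $\mathbb C^d$ and use the submean inequality. This gives
$$|h(z)|\le C(1+|z|)^Ce^{H_\Gamma(y)-H_\Lambda(y)} .$$
By the Paley–Wiener–Schwartz theorem, $h$ is band-limited, and its frequencies satisfy $2\pi\xi\cdot v\le H_\Gamma(v)-H_\Lambda(v)$ for all $v$. This means that $\xi\in\Gamma:\Lambda$. Since $\Lambda:\Lambda=\{0\}$, the last assertion follows. ∎

### E. Proof of Theorem 7

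The field $\psi_1$ is mixing, so $\psi$ is ergodic. The variable $\psi(0)$ has a bounded, everywhere positive density. Hence Definition 5 holds, and $\psi$ almost surely takes both signs.

We first show that a product of two functions with smaller bands has too few degrees of freedom. We then show that reducibility would force such a product.

**Lemma 13.** *Let $A,B$ be symmetric compact convex sets with $|A|+|B|<|\Lambda|$. There is $\tau>0$ with the following property. Almost surely, only finitely many integers $R$ admit a factorization $\psi=ab$ on $|z|<2dR$, where $a,b$ are holomorphic, real at real points, and*
$$|a(z)|\le e^{H_A(y)+\tau R},\qquad |b(z)|\le e^{H_B(y)+\tau R}.$$

*Proof.* Choose $0<\varepsilon<1$ with
$$|A_\varepsilon|+|B_\varepsilon|<(1-\varepsilon)^d|\Lambda|.\tag{9}$$
Let $Q=[-R/2,R/2]^d$, $Q'=(1-\varepsilon)Q$ and $n=\lfloor c\varepsilon^2R\rfloor$, where $c=c(d)>0$ is small.

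Convolve the indicator of an intermediate cube with $n$ bumps of radius $\varepsilon R/(8n)$. The result is a smooth $0\le\chi\le1$, supported inside $Q$ and equal to one on $Q'$. For unit vectors $v$ and $j\le n$, it satisfies $|\partial_v^j\chi|\le(2\pi\varepsilon/3)^j$.

Put $\tilde a=e^{-\tau R}a$ and $t=H_A(v)+2\pi\varepsilon/3$. Cauchy's estimate on a circle of radius $j/t\le R$ gives $|\partial_v^j\tilde a|\le e\sqrt n\,t^j$ on $Q$, for $j\le n$. By Leibniz's rule,
$$|\partial_v^n(\chi\tilde a)|\le e\sqrt n\,\big(H_A(v)+4\pi\varepsilon/3\big)^n .$$

Expand $\chi\tilde a$ in a Fourier series on $Q$. All coefficients have modulus at most one. For $\xi\in R^{-1}\mathbb Z^d\setminus A_\varepsilon$, let $v$ point to $\xi$ from its nearest point in $A$. After $n$ integrations by parts, the coefficient at $\xi$ is bounded by
$$e\sqrt n\left(\frac{H_A(v)+4\pi\varepsilon/3}{H_A(v)+2\pi\operatorname{dist}(\xi,A)}\right)^n .$$
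For large $R$, these bounds sum to at most $e^{-\delta R}$. Here $\delta>0$ is independent of $\tau$, and we choose it to work for $B$ as well.

The remaining real trigonometric polynomial has $(|A_\varepsilon|+o(1))R^d$ real parameters. Round them to multiples of $R^{-d-1}e^{-\delta R}$, and do the same for $b$. It follows that, on $Q'$, the function $\psi$ is within $Ce^{-(\delta-2\tau)R}$ of a member of a deterministic family of cardinality at most
$$\exp\big\{\delta\,(|A_\varepsilon|+|B_\varepsilon|+o(1))R^{d+1}\big\}.\tag{10}$$

We next bound the probability of being this close to one given function. Let $\rho$ be the spectral density of $\psi_1$, and let $\Sigma=\{\rho>\theta\}$ with $\theta>0$. The covariance operator of $\psi_1$ on $L^2(Q')$ dominates $\theta T$, where $T$ is the projection onto frequencies in $\Sigma$, compressed to $Q'$.

As in [3], $0\le T\le I$, and both $\operatorname{tr}T$ and $\operatorname{tr}T^2$ equal $(|\Sigma|+o(1))|Q'|$. Thus the covariance has at least $(|\Sigma|-o(1))|Q'|$ eigenvalues above $\theta/2$. The corresponding coordinates of $\psi_1$ are independent Gaussians. Given $\psi_0$, each must fall in an interval of length $CR^{d/2}e^{-(\delta-2\tau)R}$. Since $|\Sigma|\to|\Lambda|$ as $\theta\to0$, the probability is at most
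$$\exp\big\{-(\delta-2\tau)\big((1-\varepsilon)^d|\Lambda|-o(1)\big)R^{d+1}\big\}.\tag{11}$$
By (9), the product of (10) and (11) is summable in $R$ when $\tau$ is small. The Borel–Cantelli lemma completes the proof. ∎

*Step 1: a stationary factorization.* Group each irreducible component of the complex zero set with its complex conjugate, and list the groups with multiplicity. Suppose that the list has at least two entries with positive probability.

Assign the entries to two divisors by independent fair coins. These divisors are jointly stationary with $\psi$, and both are nonempty with positive probability. Write $\psi=ab$, with entire functions having these divisors. We can take $a,b$ real on $\mathbb R^d$: if $\overline{a(\bar z)}=e^{q(z)}a(z)$, replace $a$ by $ae^{q/2}$. Define
$$F_R(z)=R^{-1}\log|\psi(Rz)|,\qquad u_R(z)=R^{-1}\log|a(Rz)| .$$

*Step 2: two limits.* The real or imaginary part of $\psi_1(iy)$ has variance at least $\frac12\int e^{-4\pi\xi\cdot y}\rho(\xi)\,d\xi$. For a standard Gaussian $Z$, the expectation $\mathbb E\log|t+Z|$ is bounded below uniformly in $t$. Hence
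$$\varphi(y)\ge\tfrac12\log\int e^{-4\pi\xi\cdot y}\rho(\xi)\,d\xi-C .$$
Together with (6), this shows that $\mathbb E|F_R(z)-H_\Lambda(y)|\to0$ locally uniformly in $z$.

We can therefore choose integers $R\to\infty$ along which, almost surely, $F_R\to H_\Lambda$ in $L^1_{\rm loc}$. We arrange this both on $\mathbb C^d$ and on each real subspace $V_v=\{x+isv\}$ with $v\in\mathbb Q^d\setminus\{0\}$.

The positive measure $\nu_v=\mathcal D_v\log|a(x+isv)|$ depends only on the divisor of $a$, so it is stationary in $x$. By Appendix A, $\nu_v([0,1)^d\times\mathbb R)$ has finite mean. Let $2c(v)$ be its conditional mean given the translation invariant events. Apply the ergodic theorem separately to $|s|\le T$ and $|s|>T$, and let $T\to\infty$. This gives, almost surely and in the sense of distributions,
$$\mathcal D_v\,u_R(x+isv)\longrightarrow2c(v)\,dx\otimes\delta_0(s).\tag{12}$$

If $a$ has a zero, it has an isolated zero on some line $\zeta\mapsto x+\zeta v$ with $x,v$ real. To see this, take such a line through the zero. If $a$ vanishes on the whole line, then it has a real zero, and we change the direction there. Hurwitz's theorem gives zeros on all nearby lines. Thus $\nu_v\ne0$ for some rational $v$, and almost surely $c(v)>0$ for that $v$. The same statements hold for $b$.

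*Step 3: the bands of the factors.* Fix an outcome for which these conclusions hold and both divisors are nonempty. Since $0\le dd^cu_R\le dd^cF_R$, a subsequence of $dd^cu_R$ converges to a closed current $\Theta$ with
$$0\le\Theta\le dd^cH_\Lambda .$$

The trace of $\Theta$ has mass $O(t^{2d-1})$ in the ball of radius $t$. Following Lelong [18], let $U$ be the canonical subharmonic potential of genus one of this trace. It is bounded above by $o(t^2)$ on that ball, and its mean absolute value there is $o(t^2)$. The current $\Theta-dd^cU$ is closed and has zero trace, so its coefficients are harmonic. Their smooth averages over large balls tend to zero. Hence $\Theta=dd^cU$.

By symmetrizing, we may assume that $U(\bar z)=U(z)$. Also, $H_\Lambda-U$ agrees almost everywhere with a plurisubharmonic function $U'$. Then $U+U'=H_\Lambda$ everywhere. Both summands are upper semicontinuous, so both are continuous.

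On any fixed ball there are pluriharmonic functions $p_R$ with $u_R-p_R\to U$ in $L^1_{\rm loc}$. To construct them, subtract from $u_R-U$ the Newtonian potential of its Laplacian, cut off outside the ball. That potential tends to zero in $L^1_{\rm loc}$. The remainder is harmonic, so its $dd^c$ tends to zero smoothly. On a ball, $dd^c$ maps smooth real functions onto closed real $(1,1)$-forms. By the open mapping theorem, the remainder differs from a pluriharmonic function by $o(1)$. We may again assume that $p_R(\bar z)=p_R(z)$.

Hartogs' lemma [19] states that subharmonic functions converging in $L^1_{\rm loc}$ to a continuous function exceed it by at most $o(1)$ on compact sets. Therefore
$$u_R-p_R\le U+o(1),\qquad F_R-u_R+p_R\le H_\Lambda-U+o(1).\tag{13}$$
Since $F_R\to H_\Lambda$ on $V_v$, these two bounds give $u_R-p_R\to U$ in $L^1_{\rm loc}$ on $V_v$ as well.

By (12) and continuity, $U(x+\zeta v)-c(v)|\operatorname{Im}\zeta|$ is harmonic in $\zeta$ for every real $x$. It is bounded above by $o(|\zeta|^2)$ and invariant under conjugation. It is thus an affine function of $\operatorname{Re}\zeta$.

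It follows that $U$ is affine on $\mathbb R^d$. Absorb this affine function into $p_R$. Then $U(x+isv)=c(v)|s|$ for rational $v$. By continuity, $U$ is an even, positively homogeneous function of $y$ alone. Both $U$ and $H_\Lambda-U$ are convex, because they are plurisubharmonic. Hence
$$U=H_A,\qquad H_\Lambda-U=H_B,\qquad A+B=\Lambda,$$
for symmetric compact convex sets $A,B$. By Step 2, neither is a point.

*Step 4: conclusion.* We have $|A|+|B|<|\Lambda|$. If both volumes are positive, this follows from the Brunn–Minkowski inequality and $d\ge2$. If one is zero, use the fact that adding a segment strictly increases the volume of a convex body.

Enlarge $A,B$ to symmetric rational polytopes that satisfy the same inequality. Write $Rp_R(z/R)=\operatorname{Re}q_R(z)$, with $q_R$ holomorphic and real at real points. By (13), the factors $ae^{-q_R}$ and $be^{q_R}$ satisfy the bounds of Lemma 13 for infinitely many $R$. There are only countably many pairs of polytopes, so this has probability zero.

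The list in Step 1 therefore has exactly one entry. If that entry consisted of two distinct conjugate components, every real zero would lie in their intersection. The real zero set would then have dimension at most $d-2$, which is impossible since $\psi$ takes both signs. ∎

### F. Proof of Theorem 8

Let $X$ be the normalization of the complex zero set of $\psi$. It is a connected Riemann surface with a proper holomorphic map $z=x+iy:X\to\mathbb C^2$. On $X$, write $\mathcal Lu=dd^cu$. In a local coordinate this is the measure $(2\pi)^{-1}\Delta u\,dA$.

We bound a weighted count of the zeros of a competing function, with weights given by a Green's function. An entropy estimate then shows that the weights are locally almost constant. This is why the positions of the samples within each square do not matter.

*Step 1: an area measure on $X$.* Choose $\varepsilon>0$ so that (2) still holds for $\Gamma'=\Gamma+[-\varepsilon,\varepsilon]^2$. Convolve the two functions
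$$H_{\Gamma'}(y)\qquad\text{and}\qquad4\pi\varepsilon\sum_{j=1}^2\operatorname{Re}\,(1+|y_j|-ix_j)^{1/2}$$
with the standard Gaussian density on $\mathbb C^2$. Call the results $\Phi$ and $\Psi$. Then $\Phi(y)$ is smooth, has positive definite Hessian, and is at least $H_{\Gamma'}(y)$. Also, $\Psi$ is comparable to $(1+|z|)^{1/2}$.

In one variable, $|y|/2-\operatorname{Re}(1+|y|-ix)^{1/2}$ is even in $y$ and harmonic off the real axis. Its $y$-derivative at $0^+$ is nonnegative, so it is subharmonic. Hence $\Phi-\Psi$ is plurisubharmonic. With $\omega=\mathcal L\Phi$, we obtain
$$\mathcal L\Psi\le\omega .\tag{14}$$
The measure $\omega$ is smooth and gives positive mass to every nonempty open set.

Let $X_0=\{q\in X:x(q)\in[0,r)^2\}$. The mean zero current of $\psi$ is $dd^c\varphi$, so
$$\mathbb E\,\omega(X_0)=\frac{r^2}{(2\pi)^2}\int\big(\Phi_{11}\varphi_{22}+\Phi_{22}\varphi_{11}-2\Phi_{12}\varphi_{12}\big)\,dy\le r^2\,\mathrm{MV}(\Gamma',\Lambda).\tag{15}$$
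To prove the inequality, suppose first that $\varphi$ is smooth. The integrand is $\det\nabla^2(\Phi+\varphi)-\det\nabla^2\Phi-\det\nabla^2\varphi$. Each determinant integrates to the area of the corresponding gradient image. The closures of these images are convex, and they add when the functions are added. For $\Phi$ the closure is $2\pi\Gamma'$, and for $\varphi$ it lies in $2\pi\Lambda$ by (6). Monotonicity of mixed area gives the bound. Mollification and lower semicontinuity of total mass give the general case.

By stationarity and (15), almost surely
$$\omega(X)=\infty,\qquad\int_X(1+\Psi)^{-8}d\omega<\infty .\tag{16}$$

*Step 2: a weighted count of zeros.* Fix $0<\kappa\le1$. Exhaust $X$ by smoothly bounded, relatively compact domains $D_n$. Let $G_n(p,\cdot)$ solve
$$\kappa G_n\omega-\mathcal LG_n=\kappa\delta_p\tag{17}$$
on $D_n$, with zero boundary values. These kernels are symmetric, nonnegative and increasing in $n$, and $\int G_n\,d\omega\le1$. By Harnack's inequality they converge, smoothly off the diagonal, to a positive kernel $G$.

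Let $w\ge0$ be smooth except for positive logarithmic poles. The maximum principle on $D_n$ gives
$$\kappa w\omega-\mathcal Lw\ge\nu\ge0\quad\Longrightarrow\quad\int G(p,q)\,d\nu(q)\le\kappa w(p).\tag{18}$$

By (14), this applies to $w=\Psi+1/\kappa$ and $\nu=\kappa\Psi\omega$. Moreover, $1-\int G_n(p,q)\,d\omega(q)$ solves the homogeneous equation in $p$ with boundary value one. It is therefore at most $(\Psi(p)+1/\kappa)/\min_{\partial D_n}\Psi$, which tends to zero. Thus
$$\int G(p,\cdot)\,d\omega=1,\qquad\int G(p,\cdot)\,\Psi\,d\omega\le\Psi(p)+1/\kappa .\tag{19}$$

Now let $g\in\mathcal B_\Gamma$ be nonzero at some point of the curve. Multiply it by a Schwartz function with spectrum in $[-\varepsilon,\varepsilon]^2$ that is nonzero at that point. After rescaling, we have $|g|\le e^\Phi$, and no zeros have been lost. Since $X$ is connected, the zeros of $g$ on $X$ are discrete. Taking $w=\Phi-\log|g|+1/\kappa$ in (18) gives
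$$\limsup_{\kappa\to0}\sum_{q:\,g(q)=0}G(p,q)\le1\qquad\text{whenever }g(p)\ne0.\tag{20}$$

*Step 3: the weights become flat.* Fix $p$, and write $G=G(p,\cdot)$. For $0<\tau<1$, put $\vartheta(t)=\log^+(\min(t,1)/\tau)$. The function $\vartheta(G_n)$ vanishes near $\partial D_n$ and is constant near $p$. Testing (17) against it gives
$$\frac1{2\pi}\int_{\tau<G_n<1}\frac{|\nabla G_n|^2}{G_n}=\kappa\log\frac1\tau-\kappa\int\vartheta(G_n)\,G_n\,d\omega .$$
Let $n\to\infty$, use (19), and then let $\tau\to0$. We obtain
$$\frac1{2\pi}\int_{G<1}\frac{|\nabla G|^2}{G}\le\kappa\int G\log^+(1/G)\,d\omega .$$

We have $G\log^+(1/G)\le8G\log(1+\Psi)+(1+\Psi)^{-8}$. Jensen's inequality, (16) and (19) now give
$$\int_{G<1}|\nabla\sqrt G|^2=O\big(\kappa\log(2/\kappa)\big)\longrightarrow0.\tag{21}$$

By the local Poincaré inequality and the connectedness of $X$, the functions $\sqrt{\min(G,1)}$ are precompact in $L^2_{\rm loc}$, and their limits as $\kappa\to0$ are constants. These constants are zero, because $\int G\,d\omega=1$ and $\omega(X)=\infty$.

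Let $\mathcal U=\{|\zeta|<1\}$ be a small coordinate disc centered at $p$. Harnack's inequality shows that $G\to0$ uniformly on $\partial\mathcal U$. Apply the maximum principle to $G_n$ outside $\mathcal U$, and to $G-\kappa\log(1/|\zeta|)$ inside it. This gives
$$\sup_{X\setminus\mathcal U}G\to0,\qquad\int_KG\,d\omega\to0\quad\text{for every compact }K.\tag{22}$$

*Step 4: good squares.* For $j\in\mathbb Z^2$ and a large constant $M$, put $N_j=N(rj)$ and
$$K_j=\{q:x(q)\in rj+(0,r)^2,\ |y(q)|<1\},\qquad B_j=\{q:|z(q)-rj|<M\}.$$
We may assume that $N_j=0$ whenever $K_j$ is empty. Otherwise, by ergodicity, almost surely no set satisfies (3).

Call $j$ *good* if $K_j\subset B_j$, if $0<N_j\le M\min(1,\omega(K_j))$, and if
$$\Big(\operatorname*{osc}_{K_j}\sqrt v\Big)^2\le M\int_{B_j}|\nabla\sqrt v|^2\tag{23}$$
for every positive solution of $\mathcal Lv=\kappa v\omega$ on $B_j$ with $0<\kappa\le1$.

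Every $j$ with $N_j>0$ is good for all sufficiently large $M$. Indeed, $\overline{K_j}$ lies in a connected, relatively compact smooth domain $D$, and $\overline D\subset B_j$ for large $M$. Normalize $\sup_{K_j}v=1$. Harnack's inequality bounds $v$ above and below on $D$, uniformly in $\kappa$. Testing the equation against a fixed bump gives $\kappa\le C\|\nabla v\|_{L^2(D)}$. The Poincaré inequality and the interior elliptic estimate give
$$\operatorname*{osc}_{K_j}v\le C\big(\|\nabla v\|_{L^2(D)}+\kappa\big).$$
These estimates prove (23).

By (2) and (15), we can now fix $M$ so that
$$\mathbb E\big[N_0\,1_{\{0\text{ is good}\}}\big]>\mathbb E\,\omega(X_0).\tag{24}$$

*Step 5: conclusion.* Define
$$Z_\kappa(p)=\sum_{j\text{ good}}\frac{N_j}{\omega(K_j)}\int_{K_j}G(p,q)\,d\omega(q).$$
The sets $K_j$ are disjoint, so $0\le Z_\kappa\le M$. Mass transport (7), the symmetry of $G$, and (19) give
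$$\mathbb E\int_{X_0}Z_\kappa\,d\omega=\mathbb E\big[N_0\,1_{\{0\text{ is good}\}}\big].$$
By (24) and the reverse Fatou lemma, the following event has positive probability:
$$\limsup_{n\to\infty}Z_{1/n}(p)>1\quad\text{on a set of }p\text{ of positive }\omega\text{-measure}.\tag{25}$$

Suppose that $S$ satisfies (3), and that $g\in\mathcal B_\Gamma$ vanishes on $S$ but not on the whole curve. Modify $g$ as in Step 2, and fix $p$ with $g(p)\ne0$.

Only finitely many sets $B_j$ meet $\mathcal U$, and their terms in $Z_\kappa(p)$ tend to zero by (22). For any other good $j$ and any $\delta>0$, (23) bounds its term by
$$N_j\sup_{K_j}G\le(1+\delta)\,N_j\inf_{K_j}G+(1+\delta^{-1})\,M^2\int_{B_j}|\nabla\sqrt G|^2 .$$

Each $K_j$ contains at least $N_j$ zeros of $g$. By (20), the sum of the first terms on the right has upper limit at most $1+\delta$. The sets $B_j$ have bounded overlap, and $G<1$ outside $\mathcal U$ for small $\kappa$. By (21), the sum of the second terms tends to zero.

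Hence $\limsup_{\kappa\to0}Z_\kappa(p)\le1$ outside a discrete set, contrary to (25). The conclusion of the theorem therefore holds on an event of positive probability. That conclusion is translation invariant. By ergodicity, countably many translates of the event cover a set of probability one. ∎

### G. Proof of Proposition 9

By rescaling the axes, we may take $\Lambda=[-1,1]^2$. Put
$$\psi=\cos2\pi x_1\cos2\pi x_2-\tfrac12,\qquad g=\sin2\pi x_1\sin2\pi x_2 .$$
The function $\psi$ takes both signs, and its gradient is nonzero at all its complex zeros.

To see that the complex zero set is connected, write it as $\cos2\pi z_1=u$ and $\cos2\pi z_2=1/(2u)$. This is a covering of $\mathbb C\setminus\{0,\pm1,\pm\frac12\}$, apart from a discrete set. Take loops around $\pm1$ inside a simply connected domain that avoids $0$ and $\pm\frac12$. They act transitively on the values of $z_1$ and fix $z_2$. By symmetry, other loops act transitively on $z_2$ and fix $z_1$. So the curve is irreducible.

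The real common zero set $S$ of $\psi$ and $g$ has eight points per unit cell, and $8=2|\Lambda|$. However, $g$ does not vanish on the whole curve. Translate both functions by a uniform random vector in the unit cell, and let $N(x)=\#(S\cap(x+(0,r)^2))$. This gives equality in (2), and the conclusion fails. ∎

### H. Proof of Theorem 10

**Lemma 14.** *Let $E$ be compact, and let $S$ be a stationary simple point process of finite density $\lambda$.*

*(i) If almost surely no nonzero function in $PW_E$ vanishes on $S$, then $\lambda\ge|E|$.*

*(ii) Let $S$ carry a total order that is jointly stationary with it. Suppose that almost surely, for every $s\in S$, some function in $PW_E$ vanishes at all earlier points but not at $s$. Then $\lambda\le|E|$.*

*Proof.* Let $k_s$ be the reproducing kernel at $s$, so that $\|k_s\|^2=|E|$. For any family $e_s\in PW_E$ whose construction commutes with translations, (7) gives
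$$\mathbb E\int_{[0,1)^d}\sum_{s\in S}|e_s(x)|^2dx=\mathbb E\sum_{s\in S\cap[0,1)^d}\|e_s\|^2 .\tag{26}$$

(i) Let $n_s$ be the number of points of $S$ within distance one of $s$. The measure $\sum_sn_s^{-1}\delta_s$ gives mass at most one to each ball of radius $1/2$. By the Plancherel–Pólya inequality, $g\mapsto(g(s)/\sqrt{n_s})_s$ is bounded from $PW_E$ to $\ell^2(S)$.

This map is injective, so the partial isometry $J$ in its polar decomposition is an isometry. Put $e_s=J^*\delta_s$. Then $\|e_s\|\le1$ and $\sum_s|e_s(x)|^2=\|Jk_x\|^2=|E|$. Now (26) gives $|E|\le\lambda$.

(ii) Project $k_s$ onto the orthogonal complement of the kernels at all earlier points. The result is nonzero by hypothesis, and we normalize it to obtain $e_s$. These vectors are orthonormal. Bessel's inequality gives $\sum_s|e_s(x)|^2\le|E|$, and (26) gives $\lambda\le|E|$. ∎

Call a set *minimal* for $PW_E$ if, for each of its points, some function in $PW_E$ vanishes at all the others but not at that point. We use Mecke's formula [21]: for a Poisson process $S$ with diffuse intensity measure $m$, and measurable $F\ge0$,
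$$\mathbb E\sum_{s\in S}F(s,S\setminus\{s\})=\int\mathbb E\,F(x,S)\,dm(x).$$
Let $F(x,S)$ indicate that every function in $PW_E$ vanishing on $S$ also vanishes at $x$. This is the event $\gamma(x)=0$ in (1), so it is measurable. The formula yields the following observation.

(∗) *If almost surely some function in $PW_E$ vanishes on the Poisson process and is nonzero $m$-almost everywhere, then the process is almost surely minimal.*

First apply (∗) to a homogeneous Poisson process $\Pi$ of density $\lambda'$ in $\mathbb R^d$. This process is ergodic, and a nonzero analytic function is nonzero almost everywhere. So almost surely either $\Pi$ is minimal, or only the zero function vanishes on it. Lemma 14, with the lexicographic order, gives two facts.

- If $\lambda'<|E|$, then $\Pi$ is almost surely minimal for $PW_E$.
- If $\lambda'>|E|$, then almost surely no nonzero $h\in\mathcal B_E$ vanishes on $\Pi$.

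For the second fact, choose $|E_\varepsilon|<\lambda'$ and multiply $h$ by a Schwartz function with spectrum in the ball of radius $\varepsilon$.

From now on, let $E=\Gamma:\Lambda$ and let $\Pi$ be independent of $(\psi,S)$. Almost surely, $\psi$ has no zeros on $\Pi$.

*Proof of (a).* Choose $\varepsilon>0$ with $\lambda+|E|>|\Gamma_\varepsilon|$. Let $\beta$ be a Schwartz function with $\beta(0)=1$ and spectrum in the ball of radius $\varepsilon$. Multiplication by translates of $\beta$ shows that it suffices to consider $g\in PW_{\Gamma_\varepsilon}$.

Suppose that, with positive probability, some such $g$ vanishes on $S$ but not on the whole curve. Given $\psi$, the restrictions of $S$ to disjoint regions are independent, so $(\psi,S)$ is ergodic. The event therefore has probability one. By Lemma 2, $g$ is nonzero $\sigma$-almost everywhere. Applying (∗) conditionally on $\psi$, we find that $S$ is minimal for $PW_{\Gamma_\varepsilon}$.

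Choose $\lambda'<|E|$ with $\lambda+\lambda'>|\Gamma_\varepsilon|$. If $|E|=0$, take $\lambda'=0$ instead. Order $S\cup\Pi$ by putting $S$ first and using the lexicographic order within each set.

For $s\in\Pi$, choose $h\in PW_E$ that vanishes on $\Pi\setminus\{s\}$ but not at $s$. Then $\psi h\,\beta(\cdot-s)$ belongs to $PW_{\Gamma_\varepsilon}$. It is nonzero at $s$ and vanishes at every other point of $S\cup\Pi$. Together with the minimality of $S$, this verifies the hypothesis of Lemma 14(ii). Hence $\lambda+\lambda'\le|\Gamma_\varepsilon|$, a contradiction.

*Proof of (b).* Suppose that, with positive probability, every $g\in PW_\Gamma$ that vanishes on $S$ vanishes on the curve. By ergodicity, this holds almost surely. Choose $|E|<\lambda'<|\Gamma|-\lambda$.

If $g\in PW_\Gamma$ vanishes on $S\cup\Pi$, Lemma 6 gives $g=\psi h$ with $h\in\mathcal B_E$. Then $h$ vanishes on $\Pi$, so $g=0$. Lemma 14(i) gives $\lambda+\lambda'\ge|\Gamma|$, a contradiction.

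Thus almost surely some $g\in PW_\Gamma$ vanishes on $S$ but not on the whole curve. Since $\Gamma$ is symmetric, its real or imaginary part has the same properties. ∎

### I. Proofs of Corollaries 11 and 12

*Corollary 11.* By Lemma 6, $g=P\psi$ for a polynomial $P$. Suppose that $P\ne0$, and let $P_k$ be its leading homogeneous part, of degree $k$. By the ergodic theorem, almost surely $\psi(Rx)^2dx$ converges vaguely to $\mathbb E\,\psi(0)^2\,dx$. Consequently
$$R^{-d-2k}\int_{|x|<R}|g|^2\longrightarrow\mathbb E\,\psi(0)^2\int_{|x|<1}|P_k|^2>0 .$$
Finite power forces $k=0$. ∎

*Corollary 12.* The curve is almost surely smooth, and it is irreducible by Theorem 7. Normalize $\psi$ to have unit variance. Each partial derivative then has variance $\pi^2W^2$, so the Kac–Rice formula gives $\ell=\pi W/2$. The density of the Poisson samples is $\ell/\Delta$, and $|\Lambda|=\pi W^2$. Part (a) follows from Theorem 10.

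For (b), write $\mathcal C=\mathcal C[\psi]$ and $Q=x+(0,r)^2$. Each arc of $(\mathcal C\cap Q)\setminus S$ has length at most $\Delta$ and has two ends. Each point of $S\cap Q$ or $\mathcal C\cap\partial Q$ accounts for at most two ends. So (3) holds with
$$N(x)=\big(\sigma(Q)/\Delta-\#(\mathcal C\cap\partial Q)\big)^+ .$$
By Rice's formula, $\mathbb E\,N(0)\ge\ell r^2/\Delta-O(r)$. If $\Delta<1/(4W)$, this exceeds $2\pi W^2r^2$ for large $r$, and Theorem 8 applies. ∎
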